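# Spurious Local Minima of Overparameterized Quantum Circuits: A Square-Root Gap beyond Fisher Rank Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters a random quantum circuit needs before its loss has no spurious local minima. The pure states in $\mathbb C^d$ form a manifold of dimension $D=2d-2$, and a circuit is commonly called overparameterized once its quantum Fisher information matrix attains rank $D$. For Pauli rotations separated by frozen Haar-random layers, this happens at $p=D$ parameters. We prove that spurious local minima survive well past this point. For any fixed target and $p=D+k$ with $0\le k\le c\sqrt{D\log D}$, they exist with probability at least $(1-o(1))e^{-Ck^2/D}$, which tends to one when $k=o(\sqrt D)$. The range of $k$ is optimal up to a constant. For $k\ge C\sqrt{D\log D}$, with probability at least $1-D^{-D}$, no target has a spurious local minimum. Hence $D+\Theta(\sqrt{D\log D})$ parameters are necessary and sufficient to exclude such minima with probability $1-1/D$. The proof plants a fold of the circuit map next to the target and compares the planted circuit with the original one through a second moment. The same threshold holds for variational eigensolvers with polynomially bounded spectral ratio.

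## 1. Introduction

We study the loss landscape of a quantum neural network whose number of parameters is close to the dimension of its state space. Let $\psi,\phi\in\mathbb C^d$ be unit vectors, called the input and the target. For angles $\theta\in\mathbb R^p$, the circuit and its infidelity loss are
$$
U(\theta)=U_pe^{-\mathrm i\theta_pH}\cdots U_1e^{-\mathrm i\theta_1H}U_0,\qquad \ell(\theta)=1-|\phi^*U(\theta)\psi|^2, \tag{1}
$$
where $H$ is a Pauli operator and $U_0,\dots,U_p$ are frozen Haar-random unitaries. This is the partially trainable ansatz of You, Chakrabarti and Wu [17]. A local minimum is *spurious* if it is not global. We ask how far $p$ must exceed $D=2d-2$ for all spurious local minima to disappear.

The question comes from a transition seen in the training of variational quantum algorithms. Circuits with few parameters can have many poor local minima [4, 18]. In experiments, gradient descent starts to succeed when the number of parameters reaches roughly the dimension of the space being searched [8, 9].

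*Overparameterization theory* seeks to explain this transition. Larocca et al. [10] defined overparameterization by saturation of the rank of the quantum Fisher information matrix, and associated it with the disappearance of spurious local minima. Anschuetz [3] replaced the loss by a Wishart random field and located a transition in the expected number of local minima, to leading order in the dimension; see also [12]. For the circuit (1) itself, You et al. [17] proved convergence of gradient flow with $\mathrm{poly}(d)$ parameters. They asked for lower bounds and for the critical point between the two regimes. Wiedmann et al. [16] gave a convergence criterion for parameterizations whose Jacobian has full rank everywhere, a property not known for products of exponentials.

The difficulty is that rank saturation describes a typical parameter, whereas spurious minima can sit at exceptional parameters where the rank drops. The closest result is due to Senge [14, Section 10.30.13]. It exhibits fold points of particular small circuits, with as many angles as the dimension of the group, and obtains spurious minima for targets placed next to those folds. This leaves open whether such minima occur for a target chosen in advance, and how many additional parameters are needed to remove them.

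### 1.1 Result Overview

We answer both questions for the circuit (1).

**Theorem** (informal statement of Theorems 1 and 2). *Fix any target and let $p=D+k$. The probability that $\ell$ has a spurious local minimum is*
$$
\begin{cases}
\text{at least }(1-o(1))\,e^{-Ck^2/D}, & 0\le k\le c\sqrt{D\log D},\\
\text{at most }D^{-D}, & k\ge C\sqrt{D\log D}.
\end{cases}
$$

The lower bound is the main contribution, and the upper bound shows that its range is sharp. There are three consequences. (i) Rank saturation does not remove spurious minima, even with $o(\sqrt D)$ parameters to spare. (ii) This failure is typical, since the target is fixed before the circuit is drawn. (iii) At any inverse polynomial failure probability, the excess number of parameters needed is of order exactly $\sqrt{D\log D}$.

### 1.2 Technical Point

Suppose that the Jacobian of the circuit misses a direction $g$. The output can then move along $g$ only at second order, through a quadratic form on the kernel of the Jacobian. If this form is definite, the circuit map has a fold, and a target just outside the fold cannot be reached locally. The kernel has dimension about $k$, and a Gaussian symmetric matrix of that size is definite with probability $e^{-\Theta(k^2)}$ [6]. The parameter torus contains $e^{\Theta(D\log D)}$ well-separated points. Balancing the two exponents suggests $k\asymp\sqrt{D\log D}$.

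To prove existence we must control the dependence between different parameters, which share all their layers. We use planting, a method from random constraint satisfaction [1], together with two observations. First, a fold can be planted by changing the law of only a few layers. It suffices to bias their tangent vectors toward certain weak singular directions of the Jacobian of the other layers. Second, those directions can be treated as arbitrary in the second moment. We only need the intermediate states at about $\log d$ depths to be well spread, and harmonic analysis on projective space gives this.

### 1.3 Notation

We regard $\mathbb C^d$ as a real space with $\langle x,y\rangle=\operatorname{Re}x^*y$. Transposes, dimensions and singular values are real unless stated otherwise. However, $\{x_1,\dots,x_j\}^\perp$ denotes the complex orthogonal complement, so $\psi^\perp\cong\mathbb R^D$.

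We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The orthogonal projection onto $\mathcal E$ is $P_{\mathcal E}$, the coordinate projection onto an index set $I$ is $1_I$, and the pseudoinverse of $A$ is $A^+$. The rising factorial is $(a)_j$. A variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{X^2/\sigma^2}\le2$.

The letters $c,C$ denote positive absolute constants, and $c_K,C_K$ may depend on $K$. Throughout, $d$ is sufficiently large, and "with high probability" means with probability $1-o(1)$ as $d\to\infty$.

## 2. Problem Setting and Basic Decomposition

### 2.1 Problem Setting: Circuits with Frozen Random Layers

We only use that $H$ is Hermitian with $H^2=I$ and $\operatorname{tr}H=0$. A *random generator* is a matrix $\xi=-\mathrm iV^*HV$ with $V$ Haar distributed.

The products $U_j\cdots U_0$, $0\le j\le p$, are independent and Haar distributed. Moving the frozen layers to the left and absorbing their product into the target, we may therefore assume that
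$$
\ell(\theta)=1-|\phi^*\Psi(\theta)|^2,\qquad \Psi(\theta)=V_p(\theta)\psi,\qquad V_j(\theta)=e^{\theta_j\xi_j}\cdots e^{\theta_1\xi_1}.
$$
Here the $\xi_j$ are independent random generators, and $\phi$ is an independent uniform unit vector. We call this law $\mathbb P$.

Put $\xi_j(\theta)=V_{j-1}(\theta)^*\xi_jV_{j-1}(\theta)$. Then
$$
\Psi(\theta+v)=V_p(\theta)\,e^{v_p\xi_p(\theta)}\cdots e^{v_1\xi_1(\theta)}\psi. \tag{2}
$$
For fixed $\theta$, the $\xi_j(\theta)$ are again independent random generators, because $V_{j-1}$ depends only on earlier layers. We drop the argument $\theta$ when it is fixed.

### 2.2 Jacobian–Curvature Decomposition

**Lemma 1.** *For a random generator $\xi$ and a fixed unit vector $\psi$,*
$$
\xi\psi=-\mathrm i\mu\psi+\alpha\omega,\qquad \xi\omega=-\alpha\psi+\mathrm i\mu\omega,\qquad\alpha=\sqrt{1-\mu^2}.
$$
*The real variable $\mu$ is symmetric with $\mathbb E\mu^2=1/(d+1)$. The vector $\omega$ is independent of $\mu$ and uniform on the unit sphere of $\psi^\perp$. Given both, the restriction of $\xi$ to $\{\psi,\omega\}^\perp$ is a random generator in dimension $d-2$.*

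*Proof.* The first identity defines $\mu$ and $\omega$, and $(1+\mu)/2\sim\mathrm{Beta}(d/2,d/2)$. The second follows from $\xi^2=-I$. Thus the complex span of $\psi,\omega$ is invariant, and $\xi$ has trace zero on it. The remaining claims follow from invariance under conjugation by unitaries fixing $\psi$, or fixing both $\psi$ and $\omega$. ∎

Apply Lemma 1 to each $\xi_j(\theta)$. Write $\mu=(\mu_j)$, $\Omega=(\omega_1,\dots,\omega_p)$ and $J=\Omega\operatorname{diag}(\alpha_j)$. Give a state $x$ the local coordinate
$$
y=\frac{P_{\psi^\perp}V_p(\theta)^*x}{\psi^*V_p(\theta)^*x}\in\psi^\perp .
$$
Let $y(v)$ and $y_\phi$ be the coordinates of $\Psi(\theta+v)$ and $\phi$. Then $J$ is the Jacobian of $y(v)$ at zero, and $4J^\top J$ is the quantum Fisher information matrix. Its rank is $\min\{p,D\}$ almost surely.

For a unit vector $g\in\psi^\perp$, let $R=R(\theta,g)$ be the symmetric matrix with zero diagonal and
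$$
R_{ij}=\langle g,\xi_j\xi_i\psi\rangle=-\langle\xi_jg,\xi_i\psi\rangle,\qquad i<j.
$$
The derivatives of order $t$ of (2) have norm at most $p^{t/2}$. Hence, for $|v|\le1/(2\sqrt p)$,
$$
\begin{aligned}
y(v)&=Jv+O(p|v|^2),\\
2\langle g,y(v)\rangle&=2\langle g,Jv\rangle+v^\top Rv+O\big(\sqrt p\,|v||Jv|+p^{3/2}|v|^3\big).
\end{aligned}\tag{3}
$$

We next isolate the randomness in $R$ that remains once $J$ is known. Put
$$
\zeta_j=\omega_j^*g,\qquad \beta_j=\alpha_j\operatorname{Im}\zeta_j,\qquad b_j=\xi_j(g-\zeta_j\omega_j).
$$
Let $B$ and $B'$ have columns $b_j$ and $\mathrm i\mu_j\zeta_j\omega_j$. Let $\mathsf T(X)$ be the symmetric matrix with zero diagonal that agrees with $X$ above the diagonal. Lemma 1 gives
$$
\xi_jg=\zeta_j\,\xi_j\omega_j+b_j,\qquad R=-\mathsf T\big(J^\top B+\mu\beta^\top+J^\top B'\big),\qquad|\zeta|^2\le2\|\Omega\|^2. \tag{4}
$$
Given $(\mu,\Omega)$, the $b_j$ are independent and symmetric. This remains true when $g$ is chosen as a function of $(\mu,\Omega)$.

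## 3. Assumption and Main Result

### 3.1 Assumption

**Assumption 1** (Circuit). *The Hermitian matrix $H$ satisfies $H^2=I$ and $\operatorname{tr}H=0$. The unitaries $U_0,\dots,U_p$ are independent and Haar distributed. The input and target are deterministic unit vectors.*

Every non-identity Pauli string satisfies the condition on $H$. No further condition is placed on the target.

### 3.2 Main Statement

**Theorem 1** (Spurious minima beyond rank saturation). *There are absolute constants $c_0,C_0>0$ with the following property. Suppose Assumption 1 holds, fix $\gamma\ge0$, and let $p=D+k$ with $0\le k\le c_0\sqrt{D\log D}$. With probability at least*
$$
(1-o(1))\exp(-C_0k^2/D),
$$
*there is a closed ball $\mathcal B\subset\mathbb R^p$ of radius $D^{-6}$ such that*
$$
\min_{\partial\mathcal B}\ell\ge D^{-29},\qquad D^{-\gamma-33}\le\min_{\mathcal B}\ell\le D^{-\gamma-30}, \tag{5}
$$
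*while $\min_{\mathbb R^p}\ell\le D^{-2\gamma-60}$. The $o(1)$ term is uniform in $k$ and in the target.*

The minimum over $\mathcal B$ is attained in the interior and is a spurious local minimum. The exponent $\gamma$ makes the three loss levels differ by any prescribed polynomial factor. We have not optimized the numerical exponents.

**Theorem 2** (Sharpness). *There is an absolute constant $C_1$ with the following property. Suppose Assumption 1 holds and $p\ge D+C_1\sqrt{D\log D}$. With probability at least $1-D^{-D}$, the map $\theta\mapsto[U(\theta)\psi]\in\mathbb{CP}^{d-1}$ is open and surjective. On this event, simultaneously for all targets, every local minimum of $\ell$ has value zero.*

Let $p^*(\delta)$ be the least $p_0$ such that, for every $p\ge p_0$, the probability of a spurious local minimum is at most $\delta$. The two theorems give the following.

**Corollary 1** (Overparameterization threshold). *For fixed $a>0$ and $D^{-D}\le\delta\le D^{-a}$,*
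$$
p^*(\delta)=D+\Theta_a\big(\sqrt{D\log D}\big).
$$
*For fixed $\delta\in(0,1)$, we have $\Omega_\delta(\sqrt D)\le p^*(\delta)-D\le O(\sqrt{D\log D})$.*

### 3.3 Proof Outline of Theorems 1 and 2

#### 3.3.1 Planted Model

Let $K\ge8$ be an absolute integer, to be fixed in Appendix C.2. Put
$$
n=\max\{k,\lceil D^{2/5}\rceil\},\quad s=D-n,\quad m=n+k,\quad r=8n,\quad q=Kn,
$$
$$
N=\lceil D^{\gamma+31}\rceil,\quad\eta=1/N,\quad L=\lfloor(\log d)/20\rfloor,\quad s_0=\lfloor s/(2L)\rfloor .
$$
We call $s$ of the layers *free* and the other $m$ *pinned*. The circuit begins with $L$ blocks, each consisting of $s_0$ free layers followed by at most $\lceil m/L\rceil$ pinned layers. It ends with at least $s/2$ free layers.

We seek the center $\theta$ of $\mathcal B$ among parameters whose pinned angles vanish. The ball itself extends in all $p$ directions. Let $d\theta$ be the uniform probability measure on the torus of free angles. At such parameters, $V_j(\theta)$ depends only on free generators.

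Let $A$ consist of the free columns of $J(\theta)$. Let $g$ be the normalized projection of $-y_\phi$ onto the real orthogonal complement of $\operatorname{ran}A$ in $\psi^\perp$. Appendix C.2 specifies an $r$-dimensional subspace $\mathcal E\subset\operatorname{ran}A$. Both $g$ and $\mathcal E$ depend only on $\theta$, $\phi$ and the free generators. Define
$$
W_\theta(\omega)=z_0^{-1}\mathbf 1\{|\langle g,\omega\rangle|\le\eta\}\,|P_{\mathcal E}\omega|^{2q},\qquad
\mathsf k_t(x,x')=\Delta_t|x^*x'|^{2t},\qquad \Delta_t=\tbinom{t+d-1}{t}. \tag{6}
$$
The constant $z_0$ makes $W_\theta$ a probability density on the unit sphere of $\psi^\perp$, and $\mathsf k_t(\cdot,x')$ is a probability density on states. Finally, put
$$
Z=\int\mathsf k_N(\phi,\Psi(\theta))\prod_{j\text{ pinned}}W_\theta(\omega_j(\theta))\,d\theta,\qquad d\mathbb Q=Z\,d\mathbb P.
$$

The planted law $\mathbb Q$ is sampled as follows. Draw $\theta$ and the free generators from their original laws. Draw $\phi$ with density $\mathsf k_N(\cdot,\Psi(\theta))$. Then draw the pinned generators independently, with $\omega_j(\theta)$ having density $W_\theta$.

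#### 3.3.2 Fold in the Planted Model

The indicator in (6) makes every column of $J$ nearly orthogonal to $g$. The polynomial factor makes $R$ positive on the kernel of $J$.

**Proposition 1.** *Let $\mathcal T$ be the event that a ball of radius $D^{-6}$ satisfies (5). If $K$ is large enough, then $\mathbb Q(\mathcal T)=1-o(1)$.*

#### 3.3.3 Second Moment

**Proposition 2.** *If $c_0$ is small enough in terms of $K$, then $\mathbb EZ^2\le(1+o(1))\exp(C_Kn^2/D)$.*

By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal T)\ge\mathbb Q(\mathcal T)^2/\mathbb EZ^2$. A separate bound on the global minimum completes the proof of Theorem 1.

#### 3.3.4 Absence of Definite Folds

Appendix B shows that $R$ has many eigenvalues of each sign on a subspace where $J$ is small. On the kernel, the failure probability is about $e^{-ck^2}$. Appendix D combines this with a union bound over $(\theta,g)$ and deduces openness. The last step is a variant of the second-order openness conditions of geometric control [2, Chapter 20], and we prove it directly.

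## 4. Landscapes of Specific Models

### 4.1 Variational Quantum Eigensolvers

Let $M$ be a fixed Hermitian matrix with eigenvalues $E_0<E_1\le\dots\le E_{\max}$. The eigensolver minimizes $\ell_M(\theta)=\psi^*U(\theta)^*MU(\theta)\psi$.

**Corollary 2.** *Suppose $(E_{\max}-E_0)/(E_1-E_0)\le D^\gamma$ for a fixed $\gamma$. Then $\ell_M$ has a spurious local minimum with at least the probability stated in Theorem 1, and Corollary 1 holds for $\ell_M$. On the event of Theorem 2, no Hermitian $M$ gives a spurious local minimum.*

*Proof.* Take $\phi$ to be the ground state. Then
$$
(E_1-E_0)\,\ell\le\ell_M-E_0\le(E_{\max}-E_0)\,\ell .
$$
Theorem 1 therefore gives $\min_{\partial\mathcal B}\ell_M>\min_{\mathcal B}\ell_M>\min\ell_M$. For the last claim, an open map sends a local minimum of $\ell_M$ to a local minimum of the Rayleigh quotient, which is a ground state. ∎

### 4.2 Gradient Flow

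On the event of Theorem 1, gradient flow started in $\mathcal B$ with loss below $\min_{\partial\mathcal B}\ell$ never leaves $\mathcal B$. Thus a nonempty open set of initial parameters does not lead to the global minimum. Convergence from almost every initialization cannot be deduced from rank saturation.

## 5. Discussion

### 5.1 Interpretation of Results

The threshold satisfies $p^*/D\to1$, in agreement with the leading-order picture in [3, 9, 10]. Rank saturation and the disappearance of spurious minima are nevertheless separate transitions. The distance between them is $D^{1/2+o(1)}$, which is exponential in the number of qubits.

### 5.2 Scope of the Lower Bound

The minima we construct have inverse polynomial loss, and we do not show that a random initialization is likely to reach them. For $\sqrt D\lesssim k\le c_0\sqrt{D\log D}$, we prove that they exist with at least inverse polynomial probability, but not that this probability tends to one. This accounts for the factor $\sqrt{\log D}$ left in Corollary 1 when $\delta$ is constant.

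## 6. Conclusion and Future Research

A circuit with frozen Haar-random layers needs $D+\Theta(\sqrt{D\log D})$ parameters to exclude spurious local minima with probability $1-1/D$, although its Fisher information matrix saturates at $D$ parameters. The obstruction is a definite fold near the target.

The leading constant remains open. Comparing roughly $D^{D/2}$ critical points with the definiteness probability $3^{-k^2/4}$ from [6] suggests a sharp transition at $k\sim\sqrt{2D\log_3D}$. We state this only as a conjecture. Another open case is that of circuits with local frozen layers, where Lemma 1 is unavailable.

## Appendix A. Probabilistic Tools

**(F1) Concentration [11].** Let $f$ be a function of independent Haar unitaries of size at least $d-2$ that is $1$-Lipschitz for the $\ell^2$ sum of Frobenius metrics. Then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cDt^2}$.

This applies to Lipschitz functions of $\mu$, of $\Omega$, and, conditionally, of $B$. In particular, if a set contains $\Omega$ with probability at least $1/2$, then $\Omega$ is within Frobenius distance $t$ of it except with probability $Ce^{-cDt^2}$. The same holds for $B$.

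**(F2) Nets.** Let $X$ be a random symmetric matrix. Suppose $u^\top Xu$ is $\sigma$-sub-Gaussian for every unit $u$ in a fixed $w$-dimensional subspace. A union bound over a $1/4$-net shows that the compression of $X$ to this subspace has norm at most $C\sigma\sqrt w$ with probability at least $1-e^{-w}$. The same argument gives $\mathbb E\|B\|\le C$ when $p\le1.1D$.

**(F3) Gaussian matrices [5; 7, Section 10].** Let $G$ be an $a\times b$ standard Gaussian matrix and $X$ a fixed matrix. Each of the bounds
$$
\|G\|\le\sqrt a+\sqrt b+t,\qquad \min_{|u|=1}|Gu|\ge\sqrt a-\sqrt b-t,\qquad \|XG\|\le\|X\|_F+(\sqrt b+t)\|X\|
$$
holds with probability at least $1-e^{-t^2/2}$. If $a-b=n\ge4$, then $\|G^+\|\le C\sqrt a/n$ and $\|G^+\|_F\le C\sqrt{a/n}$ with probability at least $1-Ce^{-n}$.

**(F4) Small singular values [15].** For $j\le D/2$, the $j$-th smallest singular value of a $D\times D$ standard Gaussian matrix lies in $[cj/\sqrt D,\,Cj/\sqrt D]$ with probability at least $1-Ce^{-cj^2}$.

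We apply (F3) and (F4) to $\Omega$ by representing it as a Gaussian matrix with normalized columns.

## Appendix B. Curvature near the Kernel

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Take $p\in[D/2,1.1D]$ independent random generators. Condition on a value of $\mu$ with $\max_j|\mu_j|\le1/2$ and $|\mu|\le\log D$. Let $w\ge D^{2/5}$. Let the unit vector $g\in\psi^\perp$ and the $w$-dimensional subspace $\mathcal W\subset\mathbb R^p$ be functions of $(\mu,\Omega)$ and of randomness independent of the generators.*

*Outside an event of probability $Ce^{-cw^2}+Ce^{-cD\log^2D}$, the following holds. If $|Ju|\le D^{-1/4}|u|$ on $\mathcal W$, then $\mathcal W$ has subspaces $\mathcal W_\pm$ of dimension at least $c_1w$ on which*
$$
\pm u^\top Ru\ge c_1\sqrt{w/D}\,|u|^2 .
$$

*Proof.* Replacing $g$ by $-g$ changes the sign of $R$, so it suffices to find $\mathcal W_-$.

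**Step (i). Regular part of the Jacobian.** Split the indices into three consecutive intervals $I_1,I_2,I_3$ whose sizes differ by at most one. By (F3), with probability at least $1/2$, we have $\|\Omega\|\le2.5$, and the columns outside any one interval have least singular value at least $0.12$. By (F1), except with probability $Ce^{-cD\log^2D}$, the matrix $\Omega$ is within Frobenius distance $\log D$ of such a matrix.

Separate the singular values of the difference at the level $0.02$, and multiply by $\operatorname{diag}(\alpha_j)$. This gives $J=J_0+E$ with
$$
\|J_0\|\le3,\qquad\|E\|_*\le50\log^2D,\qquad|J_0u|\ge c|u|\ \text{ if $u$ vanishes on some }I_a. \tag{7}
$$
Condition on $\Omega$, $g$ and $\mathcal W$.

**Step (ii). Remainder.** The strict upper triangle is a union of $\lceil\log_2p\rceil$ families of dyadic blocks, and the blocks in each family have disjoint rows and columns. Restriction to one family does not increase the nuclear norm. Hence $\|\mathsf T(X)\|_*\le C\log D\,\|X\|_*$.

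We have $|\zeta|\le C\log^2D$, and both $\|\mu\beta^\top\|_*$ and $\|B'\|_*$ are at most $|\mu||\zeta|$. Also $\|B\|\le\log D$ except with probability $Ce^{-cD\log^2D}$. Thus (4) yields
$$
\|R+\mathsf T(J_0^\top B)\|_*\le(\log D)^C. \tag{8}
$$

**Step (iii). Principal term.** Let $P=P_{\mathcal W}$ and $X=-P\,\mathsf T(J_0^\top B)P$. The hypothesis on $\mathcal W$ gives $\|J_0P\|_F=o(\sqrt w)$. By (7),
$$
c\|1_{I_a^c}P\|_F\le\|J_0P\|_F+3\|1_{I_a}P\|_F ,
$$
so $\|1_{I_a}P\|_F^2\ge cw$ for each $a$.

Put $z_j=1_{\{i<j\}}J_0^\top b_j$, and let $P_j$ be the $j$-th column of $P$. Then
$$
X=-\sum_j\big(P_j(Pz_j)^\top+(Pz_j)P_j^\top\big).
$$
The summands are independent and centered, so $\mathbb E\|X\|_F^2\ge2\sum_jP_{jj}\,\mathbb E|Pz_j|^2$.

By Lemma 1 in dimension $d-2$, the covariance of $b_j$ dominates $c(1-|\zeta_j|^2)/D$ times a projection of codimension four in $\psi^\perp$. For $j\in I_2$, we have $\|J_01_{\{i<j\}}P\|_F^2\ge c\|1_{I_1}P\|_F^2\ge cw$. Removing four directions costs at most $4\|J_0\|^2$. Therefore
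$$
\mathbb E\|X\|_F^2\ge\frac{cw}D\sum_{j\in I_2}P_{jj}(1-|\zeta_j|^2)\ge\frac{cw^2}D .
$$

The law of $X$ is symmetric, and $B\mapsto X$ is $C$-Lipschitz in Frobenius norm. By (F1), the negative part of $X$ has Frobenius norm at least $cw/\sqrt D$ with high probability. For unit $u\in\mathcal W$,
$$
u^\top Xu=-2\sum_ju_j\langle b_j,J_01_{\{i<j\}}u\rangle \tag{9}
$$
is $C/\sqrt D$-sub-Gaussian. So (F2) gives $\|X\|\le C\sqrt{w/D}$ with high probability. For a small absolute $c_1$, it follows that with probability at least $1/2$, the matrix $X$ has at least $4c_1w$ eigenvalues below $-4c_1\sqrt{w/D}$.

By (F1), except with probability $Ce^{-cw^2}$, the matrix $X$ is within Frobenius distance $c_1^{3/2}w/\sqrt D$ of a matrix with this property. A perturbation of that size has at most $c_1w$ eigenvalues above $c_1\sqrt{w/D}$. The same is true of the remainder (8), since $w^{3/2}D^{-1/2}\ge D^{1/10}$. Weyl's inequalities finish the proof. ∎

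## Appendix C. Proof of Theorem 1

### C.1 Properties of the Weight

Formula (6) defines a weight $W$ for any triple $(\psi,g,\mathcal E)$ in which $g\in\psi^\perp$ is a unit vector and $\mathcal E\subset\psi^\perp$ is an $r$-dimensional subspace orthogonal to $g$. Through Lemma 1, we also regard $W$ as a function of a random generator.

**Lemma 3.** *Under the density $W$, we have $\omega=tg+\varrho e+\varrho'f$ with $|t|\le\eta$. Here $e$ and $f$ are uniform unit vectors in $\mathcal E$ and in the complement of $\mathcal E\oplus\mathbb Rg$ in $\psi^\perp$. They are independent of each other and of $(t,\varrho,\varrho')$. Moreover:*

1. *$\varrho^2\ge q/D$ except with probability $e^{-cq}$.*
2. *$\langle z,\omega\rangle$ is $C_K|z|/\sqrt D$-sub-Gaussian for every $z$.*
3. *Under the uniform law, $\mathbb EW^4\le e^{7q}$.*

*Proof.* The representation follows from rotation invariance. The variable $\varrho^2/(1-t^2)$ has law $\mathrm{Beta}(r/2+q,(D-1-r)/2)$, which gives the first claim.

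A coordinate of a uniform unit vector in $\mathbb R^a$ has $2j$-th moment $\mathsf m_a(j)=(1/2)_j/(a/2)_j$. For unit $z$ we therefore get
$$
\mathbb E(\varrho\langle z,e\rangle)^{2j}\le(1+2q/r)^j\,\mathsf m_{D-1}(j).
$$
The other two summands of $\langle z,\omega\rangle$ are $C/\sqrt D$-sub-Gaussian, so the second claim follows.

Let $\mathsf f_a$ be the density of that coordinate. It is largest at zero, and $\mathsf f_a(0)$ increases with $a$. Put $M_q=\mathsf m_{D-1}(q)/\mathsf m_r(q)$. Then
$$
z_0=M_q\int_{-\eta}^\eta\mathsf f_D(t)(1-t^2)^q\,dt\ge(1-1/D)\,2\eta\,\mathsf f_D(0)M_q. \tag{10}
$$
For $a\ge1$ we have $(a)_q^4\le(a)_{4q}\le4^{4q}(a)_q^4$, so $M_{4q}\le4^{4q}M_q^4$. Hence $\mathbb EW^4\le C\eta^{-3}4^{4q}\le e^{7q}$. ∎

**Lemma 4.** *Let $W,W'$ be the weights of two triples $(\psi,g,\mathcal E)$ and $(\psi',g',\mathcal E')$, evaluated at the same random generator. Let $F$ be the complex span of $\psi',g',\mathcal E'$. Put $o=\psi^*\psi'$ and $x=|P_F\psi|^2$. There is $x_0=x_0(K)>0$ such that*
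$$
\mathbb E[WW']\le\exp\big\{C_K\big(n/D+x+n|o|^2+n(x-x_0)_+\big)\big\}.
$$

*Proof.* If $x\ge2x_0$, use $\mathbb E[WW']\le e^{7q/2}$. Assume from now on that $|o|^2\le x\le2x_0$, with $x_0$ small.

**Step (i). Conditional law of the second direction.** Let $\mu,\alpha,\omega$ and $\mu',\alpha',\omega'$ be the variables of Lemma 1 for $\psi$ and $\psi'$. Put $\zeta=\omega^*\psi'$ and $\bar\psi=o\psi+\zeta\omega$. Applying Lemma 1 inside $\{\psi,\omega\}^\perp$ gives
$$
\xi(\psi'-\bar\psi)=-\mathrm i\mu''(\psi'-\bar\psi)+|\psi'-\bar\psi|\,\alpha''\omega'' .
$$
Given $(\mu,\omega,\mu'')$, the vector $\omega''$ is uniform on the sphere of $T=\{\psi,\omega,\psi'\}^\perp$, which has dimension $D-4$. Consequently $\omega'=h+\sqrt{1-|h|^2}\,\omega''$, where $h\perp T$ is determined by $(\mu,\omega,\mu'')$ and
$$
\alpha'h=P_{\psi'^\perp}\Big[\big(\mathrm io(\mu''-\mu)-\alpha\zeta\big)\psi+\big(\alpha o+\mathrm i\zeta(\mu+\mu'')\big)\omega\Big].
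$$

Let $\mathcal G$ be the event that $\mu^2$, $\mu''^2$ and $|P_F\omega|^2$ are all at most $\delta=Cq/D$. The complex dimension of $F$ is at most $r+2$. So (F1) gives $\mathbb P(\mathcal G^c)\le e^{-10q}$ for large $C$. By Hölder's inequality, $\mathbb E[WW'\mathbf 1_{\mathcal G^c}]\le e^{-q}$.

On $\mathcal G$ we have $|\zeta|^2\le\delta$ and $\alpha'\ge1/2$, and the Gram matrix of $\psi,\omega,\psi'$ is within $1/2$ of the identity. With $g''=P_Tg'$, we obtain
$$
|h|^2+|g'-g''|^2\le C(x+\delta),\qquad|P_Fh|^2\le C\big(\delta|o|^2+(x+\delta)|\zeta|^2\big). \tag{11}
$$

**Step (ii). Conditional expectation of $W'$.** Fix $(\mu,\omega,\mu'')$ in $\mathcal G$. The density of $t=\langle g',\omega'\rangle$ is at most
$$
\frac{\mathsf f_{D-4}(0)}{|g''|\sqrt{1-|h|^2}}\le\mathsf f_D(0)e^{C(x+\delta)} .
$$
Given $t$, we have $\omega'=z+\rho\tilde\omega$, where $0\le\rho\le1$, the vector $\tilde\omega$ is uniform on the sphere of a $(D-5)$-dimensional subspace, and
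$$
z=h+(t-\langle g',h\rangle)\,g''/|g''|^2 .
$$
For $|t|\le\eta$, this gives $|P_{\mathcal E'}z|\le3|P_Fh|+2\eta$.

Direct cancellation shows that
$$
\binom{2q}{2j}\frac{\mathsf m_{D-5}(q-j)}{\mathsf m_{D-5}(q)}\le\frac{(4qD)^j}{(2j)!}.
$$
Hence, for every unit vector $e$, the binomial theorem gives
$$
\mathbb E\langle e,z+\rho\tilde\omega\rangle^{2q}\le\mathsf m_{D-5}(q)\cosh\big(2\sqrt{qD}\,\langle e,z\rangle\big).
$$
Average over uniform $e\in\mathcal E'$ and divide by $\mathsf m_r(q)$. Since $\mathsf m_{D-5}(q)\le e^{5q/D}\mathsf m_{D-1}(q)$, we get
$$
\mathbb E\big[|P_{\mathcal E'}\omega'|^{2q}\,\big|\,t\big]\le M_q\exp\big(5q/D+2qD|P_{\mathcal E'}z|^2/r\big).
$$
Together with (10) and (11), this proves that on $\mathcal G$,
$$
\mathbb E[W'\mid\mu,\omega,\mu'']\le\exp\big\{C_K\big(n/D+x+n|o|^2+(x+\delta)D|\zeta|^2\big)\big\}.
$$

**Step (iii). Integration against $W$.** Under $W$, the variable $\sqrt D|\zeta|$ is $C_K$-sub-Gaussian by Lemma 3. If $x_0$ is small enough, the factor containing $|\zeta|^2$ has expectation at most $e^{C_K(x+\delta)}$. The contribution $e^{-q}$ from $\mathcal G^c$ is absorbed into the term $n/D$. ∎

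### C.2 Proof of Proposition 1

We use the sampling description of $\mathbb Q$ and work at the planted parameter $\theta$. The vector $y_\phi$ is rotation invariant and independent of the free generators $\xi_j(\theta)$. Write $\tau=|y_\phi|$. Then $\tau^2/(1+\tau^2)\sim\mathrm{Beta}(d-1,N+1)$. Thus, with high probability,
$$
\tfrac14D^{-\gamma-30}\le\tau^2\le D^{-\gamma-30},\qquad\langle g,y_\phi\rangle\le-\tau/D. \tag{12}
$$
In this proof, $\mu,\Omega,\zeta,B$ refer to the free layers. We write $R_{\rm ff},R_{\rm pf},R_{\rm pp}$ for the free–free, pinned–free and pinned–pinned blocks of $R$. All estimates below hold with high probability, and constants without a subscript $K$ do not depend on $K$.

**Step (i). Choice of $\mathcal E$.** By (F1)–(F3),
$$
\|\Omega\|,\ \|B\|,\ |\mu|\le C,\qquad\max_j|\mu_j|\le C\sqrt{\frac{\log D}D},\qquad\|A^+\|\le\frac{CD}n,\qquad\|A^+\|_F\le\frac{CD}{\sqrt n}. \tag{13}
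$$
Let $w=\lceil8/c_1\rceil n$. Let $\mathcal W^0$ be spanned by the right singular vectors of $\Omega$ for its $w$ smallest singular values, and put $\mathcal W=\operatorname{diag}(\alpha_j)^{-1}\mathcal W^0$.

Complete the Gaussian matrix representing $\Omega$ to a square matrix. Apply (F4) with index $w+n$, and then delete the $n$ added columns. By interlacing,
$$
|Au|\le C(n/D)|u|\qquad(u\in\mathcal W). \tag{14}
$$
Lemma 2 gives an $r$-dimensional subspace $\mathcal W_+\subset\mathcal W$ on which
$$
u^\top R_{\rm ff}u\ge c\sqrt{n/D}\,|u|^2. \tag{15}
$$
To be definite, we always let $\mathcal W_+$ be spanned by the top $r$ eigenvectors of $R_{\rm ff}$ compressed to $\mathcal W$. We set $\mathcal E=A\mathcal W_+$.

**Step (ii). Pinned columns.** Let $Y$ be the pinned part of $J$. By Lemma 3, $Y=Y_0+Y_1+Y_2$, with columns $\alpha_jt_jg$, $\alpha_j\varrho_je_j$ and $\alpha_j\varrho_j'f_j$. We generate the $f_j$ by projecting and normalizing the columns of an independent $D\times m$ standard Gaussian matrix $\Gamma$. Note that $A^+Y_0=0$.

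For $v\in\mathbb R^m$, put $u_1=A^+Y_1v\in\mathcal W_+$ and $u_2=A^+Y_2v$. Since $r\ge4m$, Lemma 3 and (F3) give $|Y_1v|\ge c\sqrt{q/D}\,|v|$. Using (14) for $u_1$, and (F3) with (13) for $u_2$, we obtain for all $v$
$$
|u_1|\ge c\sqrt{KD/n}\,|v|,\qquad|u_2|\le C\sqrt{D/n}\,|v|. \tag{16}
$$

Both vectors lie in $\mathcal U=\operatorname{diag}(\alpha_j)^{-1}\mathcal U^0$, where $\mathcal U^0=\mathcal W^0+\operatorname{ran}(\Omega^+\Gamma)$ has dimension at most $Cn$. We claim that
$$
\|P_{\mathcal U}R_{\rm ff}P_{\mathcal U}\|\le C\sqrt{n/D}. \tag{17}
$$
We treat the three terms of (4) separately.

- For the term containing $B$, condition on $(\mu,\Omega,y_\phi,\Gamma)$. This fixes $\mathcal U$ and $g$, and the argument at (9) together with (F2) applies.
- For the term $\mu\beta^\top$, write $u_j=\tilde u_j/\alpha_j$ with $\tilde u\in\mathcal U^0$. Up to sign, its quadratic form is $2\sum_i(\mu_i/\alpha_i)\tilde u_i\sum_{j>i}\tilde u_j\operatorname{Im}\zeta_j$. The variables $(\mu_i/\alpha_i)\mathbf 1\{|\mu_i|\le1/2\}$ are independent, symmetric and $C/\sqrt D$-sub-Gaussian. They are also independent of $(\mathcal U^0,\zeta)$. So (F2) applies again.
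- The term containing $B'$ has norm at most $2\|A\||\zeta|\max_j|\mu_j|$, by the Cauchy–Schwarz inequality. This is $o(\sqrt{n/D})$.

This proves (17).

**Step (iii). Other blocks of $R$.** Condition on $\theta$, $\phi$ and the free generators. The pinned generators are independent and symmetric. By Lemma 3 and (4), unit linear functionals of $\xi_j\psi$ and $\xi_jg$ are $C_K/\sqrt D$-sub-Gaussian. Hence $\mathbb E\|R_{\rm pp}\|_F^2\le C_Km^2/D$, and so $\|R_{\rm pp}\|\le\log D$.

The matrices with free columns $\xi_i\psi$ and $\xi_ig$ have norm at most $C$, by (4) and (13). Thus the rows $x_j$ of $R_{\rm pf}$ satisfy $|x_j|\le C_2$ for an absolute constant $C_2$. They are independent and symmetric, and their unit linear functionals are $C_K/\sqrt D$-sub-Gaussian.

For fixed unit $v$, the partial sums $S_j=\sum_{i\le j}v_ix_i$ satisfy
$$
|S_j|^2\le C_2^2+2\sum_{i\le j}v_i\langle x_i,S_{i-1}\rangle .
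$$
Stop this martingale when $|S_j|$ first exceeds $2C_2$. Its total sub-Gaussian variance is at most $C_K/D$, so stopping occurs with probability at most $e^{-c_KD}$. A $1/2$-net of size $5^m=e^{o(D)}$ then gives $\|R_{\rm pf}\|\le4C_2$.

**Step (iv). Positivity.** Let $z=(u,v)\in\mathbb R^s\times\mathbb R^m$ satisfy $A^+Jz=0$, so that $u=-u_1-u_2$. By (15)–(17) and Step (iii),
$$
z^\top Rz\ge\sqrt{n/D}\,|u_1|^2\big(c-CK^{-1/2}-o(1)\big).
$$
We now fix $K$ so that the bracket is at least $c/2$. Then $z^\top Rz\ge4|z|^2/D$.

An arbitrary $z\in\mathbb R^p$ differs from such a vector by $(A^+Jz,0)$, whose norm is at most $D|Jz|$. Since $\|R\|\le p$, Young's inequality gives
$$
z^\top Rz+D^7|Jz|^2\ge|z|^2/D\qquad(z\in\mathbb R^p). \tag{18}
$$

**Step (v). The ball.** By construction, $|J^\top g|\le\eta\sqrt p$. Insert this and (18) into (3), and use $|Jz|^2\le2|y(z)|^2+Cp^2|z|^4$. For $|z|\le D^{-6}$, the cubic and quartic errors are $o(|z|^2/D)$. Young's inequality then yields
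$$
2\langle g,y(z)\rangle+4D^7|y(z)|^2\ge\frac{|z|^2}{4D}-5\eta^2D^2. \tag{19}
$$
On the sphere $|z|=D^{-6}$, this forces $|y(z)|\ge D^{-14}$.

Throughout the ball, it also forces $|y(z)-y_\phi|\ge\tau/(2D)$. Otherwise, by (12), the left side of (19) would be at most $-\tau/D+16D^7\tau^2<-5\eta^2D^2$.

Since $y(z)$ and $y_\phi$ are $o(1)$, we have
$$
\tfrac12|y(z)-y_\phi|^2\le\ell(\theta+z)\le|y(z)-y_\phi|^2 .
$$
Together with $y(0)=0$ and (12), these bounds give (5). ∎

### C.3 Spreading of the Intermediate States

Let $\Psi_l(\theta)$ be the state entering the $l$-th group of pinned layers. Define
$$
\pi_N(d\theta)=\mathsf k_N(\phi,\Psi(\theta))\,d\theta,\qquad\nu(x_1,\dots,x_L)=\int\prod_{l=1}^L\mathsf k_d(x_l,\Psi_l(\theta))\,\pi_N(d\theta).
$$
Write $|\pi_N|$ for the total mass. The norm $\|\cdot\|_2$ is taken with respect to uniform probability measures.

**Lemma 5.** *For any positive integer $N$ with $\log N=O(\log d)$, under $\mathbb P$,*
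$$
\mathbb E\|\nu\|_2^2\le1+o(1),\qquad\mathbb E(|\pi_N|-1)^2\le e^{-cd}.
$$

*Proof.* We use the decomposition $L^2(\mathbb{CP}^{d-1})=\bigoplus_t\mathcal H_t$ into irreducible representations [13, Chapter 12]. The sum $\mathcal H_0\oplus\dots\oplus\mathcal H_t$ is isomorphic to $\mathrm{Sym}^t\mathbb C^d\otimes\overline{\mathrm{Sym}^t\mathbb C^d}$. Its complex dimension is $\Delta_t^2$, and all dimensions in this proof are complex.

The zonal function $\chi_t(x,x')$ of $\mathcal H_t$ is an orthogonal polynomial of degree $t$ in $|x^*x'|^2$. It is a positive definite kernel with $|\chi_t|\le\chi_t(x,x)=1$. By orthogonality and the Schur product theorem, $\chi_t\chi_{t'}$ is a convex combination of the $\chi_{t''}$ with $|t-t'|\le t''\le t+t'$.

**Step (i). One layer.** For a random generator $\xi$ and independent uniform angles $\vartheta,\vartheta'$, Schur's lemma gives
$$
\mathbb E\chi_t(e^{\vartheta\xi}x,e^{\vartheta'\xi}x')=\lambda_t\chi_t(x,x').
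$$
Here $\lambda_t\dim\mathcal H_t$ is the dimension of the subspace of $\mathcal H_t$ fixed by the circle group $e^{\vartheta\xi}$.

The weights of this group on $\mathrm{Sym}^t\mathbb C^d$ have multiplicities $\Delta_tP_t(a)$, $0\le a\le t$, where $P_t$ is the beta-binomial law with parameters $(t;d/2,d/2)$. With $\mathsf c_t=\sum_aP_t(a)^2$, we obtain
$$
\lambda_t=\frac{\Delta_t^2\mathsf c_t-\Delta_{t-1}^2\mathsf c_{t-1}}{\Delta_t^2-\Delta_{t-1}^2}.
$$
The Pólya urn recursion is
$$
P_t(a)=\frac{(t-1-a+d/2)P_{t-1}(a)+(a-1+d/2)P_{t-1}(a-1)}{t-1+d}.
$$
Its matrix has row and column sums at most one, so $\mathsf c_t\le\mathsf c_{t-1}$. Hence $\lambda_t\le\mathsf c_t\le\mathsf c_1=1/2$.

The density of $\mathrm{Beta}(d/2,d/2)$ is at most $\sqrt d$, so $P_t(a)\le\sqrt d/(t+1)$. Therefore
$$
0\le\lambda_t\le\min\{1/2,\ \sqrt d/t\},\qquad t\ge1. \tag{20}
$$

**Step (ii). Three sums.** We have $s_0\ge19d/\log d$, $\Delta_d\le4^d$ and $\Delta_{2Ld}\le(CL)^d$. Splitting at $t=d^{3/4}$ gives
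$$
\varepsilon_1:=\sum_{t=1}^d\lambda_t^{s_0}\dim\mathcal H_t\le(2d)^{2d^{3/4}}2^{-s_0}+16^dd^{-s_0/4}\le e^{-\sqrt d},
$$
$$
\varepsilon_2:=\sum_{t=1}^{2Ld}\lambda_t^{s/2}\dim\mathcal H_t\le(2d)^{2d^{3/4}}2^{-s/2}+(CL)^{2d}d^{-s/8}\le e^{-cd}.
$$
For $t>2Ld$ we have $\dim\mathcal H_t\le(4t/d)^D$. Since $D-s=n=o(d)$,
$$
\varepsilon_3:=4^{dL}\sum_{2Ld<t\le N}(2\sqrt d/t)^s\dim\mathcal H_t\le4^{dL}\,8^DN^{n+1}d^{-s/2}\le e^{-d}.
$$

**Step (iii). The whole circuit.** Since $\mathsf k_j$ is a Markov kernel of degree $j$,
$$
\kappa_j(x,x'):=\int\mathsf k_j(z,x)\mathsf k_j(z,x')\,dz=1+\sum_{t=1}^jc_{j,t}\chi_t(x,x'),\qquad0\le c_{j,t}\le\dim\mathcal H_t.
$$
Also $\kappa_d(x,x)\le\Delta_d\le4^d$. Let $\theta,\theta'$ be independent and uniform, and put $\Pi=\prod_l\kappa_d(\Psi_l(\theta),\Psi_l(\theta'))\ge0$. Averaging over $\phi$ gives
$$
\mathbb E\|\nu\|_2^2=\mathbb E\big[\Pi\,\kappa_N(\Psi(\theta),\Psi(\theta'))\big].
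$$
Conditioning block by block shows that $\mathbb E\Pi\le(1+\varepsilon_1)^L$.

Now expand $\kappa_N$. At least $s/2$ free layers follow the last pinned group, so the terms with $t\le2Ld$ contribute at most $(1+\varepsilon_2)\mathbb E\Pi$.

For $t>2Ld$, integrate the layers out from last to first. Each factor $\kappa_d$ lowers the harmonic degree by at most $d$, and multiplies the sum of the nonnegative coefficients by at most $4^d$. The degree thus stays above $t/2$. By (20), each of the $s$ free layers contributes a factor at most $2\sqrt d/t$. These terms therefore sum to at most $\varepsilon_3$, which proves the first claim.

For the second, $\mathbb E|\pi_N|=1$ and $\mathbb E|\pi_N|^2-1=\sum_{t=1}^Nc_{N,t}\lambda_t^s\le\varepsilon_2+\varepsilon_3$. ∎

### C.4 Proof of Proposition 2

Condition on $\phi$ and the free generators. For pinned $j$, the factor $W_\theta(\omega_j(\theta))$ is the weight of $\xi_j$ for the triple $V_{j-1}(\theta)(\psi,g,\mathcal E)$. This triple is the same throughout the $l$-th group, and its first entry is $\Psi_l(\theta)$.

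Fix $\theta'$, and let $F_l$ be the complex span of its $l$-th triple. Put $\lambda=C_Kn\lceil m/L\rceil$, with $C_K$ from Lemma 4. We choose $c_0$ so small that $\lambda\le d/24$. Define
$$
h(x,a)=\exp\big\{\lambda\big(1/D+x/n+a+(x-x_0)_+\big)\big\}.
$$
The pinned generators are independent, so Lemma 4 gives
$$
\mathbb E[Z^2\mid\phi,\text{free generators}]\le\iint\prod_{l=1}^Lh\big(|P_{F_l}\Psi_l(\theta)|^2,\ |\Psi_l(\theta')^*\Psi_l(\theta)|^2\big)\,\pi_N(d\theta)\,\pi_N(d\theta').
$$

The function $h$ is convex and increasing in each argument. If $z$ has density $\mathsf k_d(\cdot,u)$, then $\mathbb Ezz^*=(I+d\,uu^*)/(2d)\succeq uu^*/2$. Put
$$
\tilde h_l(z)=h\big(2|P_{F_l}z|^2,\ 2|\Psi_l(\theta')^*z|^2\big).
$$
By Jensen's inequality and then the Cauchy–Schwarz inequality, the integral over $\theta$ is at most
$$
\int\nu(z_1,\dots,z_L)\prod_l\tilde h_l(z_l)\,dz\le\|\nu\|_2\prod_l\|\tilde h_l\|_2 .
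$$

For uniform $z$ and a complex subspace of dimension $j$, the squared norm $x$ of the projection has law $\mathrm{Beta}(j,d-j)$. Comparing moments gives $\mathbb Ee^{tx}\le(1-t/d)^{-j}$ for $0\le t<d$. Take $x=|P_{F_l}z|^2$ and $a=|\Psi_l(\theta')^*z|^2$. Then
$$
\mathbb Ee^{12\lambda x/n}\le e^{C\lambda/d},\qquad\mathbb Ee^{12\lambda a}\le e^{C\lambda/d},\qquad\mathbb Ee^{6\lambda(2x-x_0)_+}\le1+2^{r+2}e^{-dx_0/4}.
$$
Hölder's inequality gives $\|\tilde h_l\|_2\le\exp(C\lambda/d+e^{-c_Kd})$, uniformly in $\theta'$.

Finally, integrate over $\theta'$ and use $|\pi_N|=\int\nu\le\|\nu\|_2$. We obtain
$$
\mathbb EZ^2\le\exp\big(CL\lambda/d+o(1)\big)\,\mathbb E\|\nu\|_2^2 .
$$
Since $L\lambda\le3C_Kn^2$, Lemma 5 completes the proof. ∎

### C.5 Combining the Results

We have $n^2/D\le k^2/D+o(1)$, and $K$ is an absolute constant. Propositions 1 and 2 give
$$
\mathbb P(\mathcal T)\ge\frac{\mathbb Q(\mathcal T)^2}{\mathbb EZ^2}\ge(1-o(1))e^{-C_0k^2/D}.
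$$
Apply Lemma 5 with $N^2$ in place of $N$. Except with probability $4e^{-cd}$, we have $|\pi_{N^2}|\ge1/2$. Then some $\theta$ satisfies $\Delta_{N^2}(1-\ell(\theta))^{N^2}\ge1/2$, so
$$
\min\ell\le\frac{\log(2\Delta_{N^2})}{N^2}\le\frac{D^2}{N^2}\le D^{-2\gamma-60}.
$$
The exceptional probability is negligible compared with $e^{-C_0k^2/D}\ge D^{-C_0c_0^2}$. This proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

It suffices to take $p=D+k$ with $k=\lceil C_1\sqrt{D\log D}\rceil$. Indeed, once their angles are fixed, any later layers act as a homeomorphism of projective space, so openness passes to longer circuits.

**Step (i). A fixed pair $(\theta,g)$.** By (F1), $|\mu|\le\log D$ except with probability $Ce^{-cD\log^2D}$. Discard the at most $4\log^2D$ columns with $|\mu_j|>1/2$. The remaining columns have a kernel of dimension at least $k/2$. Lemma 2, applied to them, gives a subspace $\mathcal W_-\subset\ker J$ with
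$$
\dim\mathcal W_-\ge c_2k,\qquad v^\top Rv\le-c_2\sqrt{k/D}\,|v|^2\quad(v\in\mathcal W_-). \tag{21}
$$

Apply (F4) to $D$ of the remaining columns. The Gaussian vectors representing them have norm at most $\sqrt D\log D$, except with probability $Ce^{-cD\log^2D}$. Hence fewer than $c_2k$ of the $D$ singular values of $J$ lie below $2/D$. This property and (21) fail with total probability at most $Ce^{-ck^2}+Ce^{-cD\log^2D}$.

**Step (ii). All pairs.** The pairs $(\theta,g)$, with $\theta$ on the torus and $g$ on the unit sphere of $\psi^\perp$, have a $D^{-10}$-net of size $e^{CD\log D}$. For large $C_1$, Step (i) holds on the whole net with probability at least $1-D^{-D}$.

We have $\|\xi_j(\theta)-\xi_j(\theta')\|\le2\sqrt p\,|\theta-\theta'|$. So at any pair, $J$ and $R$ differ from their values at a nearby net point by at most $D^{-8}$ in norm. Fewer than $c_2k$ of the $D$ singular values of this $J$ lie below $1/D$. Choose a unit vector in the net point's $\mathcal W_-$ that is orthogonal to the corresponding right singular vectors. It lies within $D^{-7}$ of $\ker J$. Since $\|R\|\le p$, we conclude that for every $(\theta,g)$ there is a unit vector $v$ with
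$$
Jv=0,\qquad v^\top Rv\le-\varepsilon,\qquad\varepsilon:=\tfrac12c_2\sqrt{k/D}. \tag{22}
$$

**Step (iii). Openness.** Let $\operatorname{dist}(x,x')=\arccos|x^*x'|$. Fix $\theta_0$ and a state $x$ with $\delta_0=\operatorname{dist}(\Psi(\theta_0),x)<\pi/2$. Let $\theta\in\mathbb R^p$ minimize
$$
f(\theta)=\operatorname{dist}(\Psi(\theta),x)+\tfrac\varepsilon4|\theta-\theta_0|^2 .
$$
Then $f(\theta)\le\delta_0$.

Suppose that the distance at $\theta$ is positive. In the local coordinate at $\theta$, the distance to $x$ is then smooth near $y=0$, with a unit gradient $g$ at zero. Take $v$ from (22). By (3), the second derivative of $f$ along $v$ is $v^\top Rv+\varepsilon/2<0$, which contradicts minimality.

Thus $[\Psi(\theta)]=[x]$ and $|\theta-\theta_0|^2\le4\delta_0/\varepsilon$, so the map is open. Its image is both open and compact, hence is all of the connected space $\mathbb{CP}^{d-1}$. Finally, openness sends a local minimum of $\ell$ to a local minimum of $x\mapsto1-|\phi^*x|^2$, and the only such point is $[\phi]$. ∎
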